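\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\nys}{\mathrm{nys}}
\newcommand{\bigO}{\mathcal{O}}

\title{Sharp truncation error bounds for Hutch++\\ on positive trace-class operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated infHutch++ algorithm of Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c estimates the trace of a positive trace-class operator from $m$ operator-vector products. It draws Gaussian probes from a finite-dimensional subspace and keeps their images unprojected. If the subspace misses a fraction $\tau$ of the trace, the plain Girard--Hutchinson estimator has relative bias exactly $\tau$. We ask whether the deflation step, which is there to reduce the variance, can increase this bias. It can, and we determine by how much. The worst-case amplification factor is $\sqrt{\pi m/24}+\bigO(1)$, the worst-case relative bias is of order $\min\{\sqrt m\,\tau,\tau^{2/3}\}$, and the worst-case relative root mean square error is of order $\tau^{2/3}+1/m$. We obtain a high-probability error bound at finite truncation dimension: the sample complexity of matrix Hutch++ gives relative accuracy $\eps$ once $\tau\le c\,\eps^{3/2}$, and the exponent $3/2$ cannot be lowered. The upper bounds hold for every trace-class probe covariance of norm at most one, and hence also for ContHutch++. With $q$ power steps, the sharp exponent $2/3$ becomes $2q/(2q+1)$. Deflating with a Nystr\"om approximation instead needs no additional products, never increases the bias or the mean square error, and has relative error $\bigO(\tau+1/m)$.
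\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A$ be a positive trace-class operator on a separable Hilbert space $\Hs$, available only through products $x\mapsto Ax$. When $\Hs$ is finite-dimensional, Hutch++~\cite{MMMW} approximates $\tr(A)$ to relative accuracy $\eps$ with $\bigO(\eps^{-1})$ products. It computes an orthonormal basis $Q$ of a random sketch of $A$, evaluates $\tr(Q^*AQ)$ exactly, and applies the Girard--Hutchinson estimator to the deflated operator
\[
    \Delta=(I-QQ^*)A(I-QQ^*).
\]
Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c~\cite{BGKO} proved the same guarantee in infinite dimensions for an idealized algorithm, infHutch++, which samples from $N(0,A)$ and $N(0,A^2)$. Their practical algorithm, truncated infHutch++, draws its probes from $N(0,P_n)$, where $P_n$ is the orthogonal projector onto the first $n$ vectors of an orthonormal basis. These probes miss the fraction
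\[
    \tau=\frac{\tr((I-P_n)A)}{\tr(A)}
\]
of the trace. The Girard--Hutchinson estimator then has relative bias $\tau$, and so does Hutch++ if all products are projected back onto $\range(P_n)$. Truncated infHutch++ does not project. It thereby keeps information from outside the sampling space, and for an operator of low rank it can be exact even though $\tau$ is large. For this algorithm, \cite[Proposition~9]{BGKO} proves consistency as $n\to\infty$, and the authors point out that they have no finite-$n$ counterpart of their idealized error bound.

One would expect the additional information to do no harm, so that the missing bound should read $\bigO(\tau+1/m)$ for $m$ products. This paper examines that expectation: \emph{can deflation make the truncation bias larger, and if so, by how much?}

\paragraph{Contributions.}
The expected bound is false. The unprojected sketch is tilted out of the sampling space, and deflating with it moves some of the resolved trace into directions that the probes do not see. We quantify this effect for the algorithm with $m=3r$ products, where $r$ is the size of the sketch.
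\begin{itemize}
\item The worst-case ratio of the relative bias to $\tau$ lies between $1+\beta_r$ and $2+\beta_r$, where
\begin{equation}\label{eq:beta}
    \beta_r=\frac{\sqrt\pi}{2}\,\frac{\Gamma((r+1)/2)}{\Gamma(r/2)}\sim\sqrt{\pi r/8};
\end{equation}
see Theorem~\ref{thm:amplification} and Section~\ref{sec:one}. This rests on the inequality $\E[\Delta]\preceq(1+\beta_r)A$ for the idealized range finder, whose constant is best possible for every $r$.
\item The relative bias is $\bigO(\tau^{2/3})$ uniformly in $m$. If $r\ge32\log(6/\delta)$, then the relative error is at most
\[
    C\Big(\tau^{2/3}+\frac{\sqrt{\log(6/\delta)}}{m}\Big)
\]
with probability at least $1-\delta$, where $C$ is a universal constant (Theorem~\ref{thm:main}).
\item The exponent $2/3$ is sharp, however large $m$ is (Theorem~\ref{thm:lower}). It cannot be improved by letting the constant depend on the operator (Proposition~\ref{prop:fixed}).
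\item Nystr\"om deflation with the same $Q$ removes the amplification at no additional cost in products (Theorem~\ref{thm:nystrom}).
\end{itemize}
The upper bounds hold for Gaussian probes with any trace-class covariance $0\preceq K\preceq I$, while the lower bounds are constructed for $K=P_n$. We also allow $q$ power steps in the sketch. The sharp exponent is then $2q/(2q+1)$, so no fixed number of steps restores a linear dependence on $\tau$.

\paragraph{Related work.}
The closest work is~\cite{BGKO}, which contains the formula~\eqref{eq:bias} for the conditional bias from which we start. The ContHutch++ algorithm of Zvonek, Horning and Townsend~\cite{ZHT} has the same structure, with a squared-exponential covariance in place of $P_n$. Their analysis controls the smoothing bias through the size and the modulus of continuity of the kernel to which the estimator is applied. Our upper bounds apply to ContHutch++ and involve only the bias for the original, undeflated operator.

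For the randomized SVD, the effect of truncation is known to be additive in the squared Hilbert--Schmidt error; see \cite[Theorem~4]{KPU} and \cite[Section~2.3]{LW}. Bounds for general covariances, with constants that measure the alignment of $K$ and $A$, are given in~\cite{BT,PBK}. Such results control the size of $\Delta$. The bias depends on the position of $\Delta$ relative to the sampling space, which is a different question. Averages of random residual projectors are studied in~\cite{DLLM}. Quantities of the form $\tr(W\Delta)$ also occur in the risk of minimum-norm interpolation, for which asymptotic formulas are known~\cite{HMRT}. Those formulas, and the double descent peak that they describe, suggested our examples. Our proofs do not use them, since we need bounds that are uniform over all spectra. The proof of Proposition~\ref{prop:loewner} borrows the rotation argument that Kane~\cite{Kane} used for Gaussian surface areas.

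The estimator in Section~\ref{sec:nystrom} is not new. It uses the Nystr\"om approximation from \cite[Section~5.4]{HMT}, appears for matrices as NYS-Hutch++ in~\cite{MeyerNote}, and is closely related to Nystr\"om++~\cite{PCK} and XNysTrace~\cite{ETW}. With isotropic probes all these methods are unbiased, as is Hutch++. What we add is that truncation separates the two kinds of deflation by a power of $\tau$.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation, collects known Gaussian estimates, and states the algorithm. Section~\ref{sec:bias} proves the upper bounds. Section~\ref{sec:examples} constructs the examples that show them to be sharp.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\Hs$ is real, separable and infinite-dimensional, with orthonormal basis $e_1,e_2,\ldots$, and $P_n$ is the orthogonal projector onto $V_n=\operatorname{span}\{e_1,\ldots,e_n\}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We make no attempt to optimize them.

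\subsection{Trimmed traces}

We write $X\preceq X'$ if $X'-X$ is positive. For a positive trace-class operator or matrix $X$ with eigenvalues $\xi_1\ge\xi_2\ge\cdots$, set
\[
    \tr_k(X)=\sum_{i>k}\xi_i=\min\big\{\tr((I-P)X):\ P\text{ an orthogonal projector of rank at most }k\big\}.
\]
The second expression shows that $\tr_k$ is monotone with respect to $\preceq$, and it gives the first of the relations
\begin{equation}\label{eq:trim}
\begin{gathered}
    \tr_{k+l}(X+X')\le\tr_k(X)+\tr_l(X'),\\
    \tr_k(MM^*)=\tr_k(M^*M),\qquad \tr(X)\le k\|X\|+\tr_k(X).
\end{gathered}
\end{equation}
The other two are immediate from the definition.

\subsection{Gaussian estimates}

We use the following known results.

\begin{prop}[{\cite[Theorem~4]{BGKO}}]\label{prop:hw}
Let $\Sigma\ne0$ be positive and trace class, and let $y_1,\ldots,y_r\sim N(0,\Sigma)$ be independent. For every $\eps>0$,
\[
    \P\Big(\Big|\frac1r\sum_{i=1}^r\|y_i\|^2-\tr(\Sigma)\Big|>\eps\Big)
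    \le2\exp\Big(-\frac{r\eps^2}{4(\|\Sigma\|_{\HS}^2+\eps\|\Sigma\|)}\Big).
\]
\end{prop}

\begin{prop}[{\cite[Theorem~II.13]{DS}, \cite[Propositions~10.1 and~10.3]{HMT}}]\label{prop:gauss}
Let $Z$ be a $d\times k$ standard Gaussian matrix, $M$ a fixed matrix with $d$ columns, and $t>0$. Each of the inequalities
\[
    \|MZ\|\le\|M\|_{\HS}+\|M\|(\sqrt k+t),\qquad
    \sigma_{\min}(Z)\ge\sqrt d-\sqrt k-t\quad(\text{if }d\ge k)
\]
holds with probability at least $1-e^{-t^2/2}$.
\end{prop}

\begin{prop}[{\cite[Theorem~10.6]{HMT}}]\label{prop:hmt}
Let $A$ be a positive $N\times N$ matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $k,p\ge2$ with $k+p\le N$, and let $Q$ be an orthonormal basis of $\range(A\Omega)$ for an $N\times(k+p)$ standard Gaussian matrix $\Omega$. Then
\[
    \E\|(I-QQ^T)A\|\le\Big(1+\sqrt{\tfrac{k}{p-1}}\Big)\lambda_{k+1}+\frac{e\sqrt{k+p}}{p}\,\tr_k(A^2)^{1/2}.
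\]
\end{prop}

\subsection{Hutch++ with a prescribed probe covariance}

Let $A\ne0$ be positive and trace class, and let $K$ be trace class with $0\preceq K\preceq I$. We put
\[
    W=I-K,\qquad \tau=\frac{\tr(WA)}{\tr(A)}\in[0,1].
\]
Algorithm~\ref{alg:hutchpp} uses $m=(q+2)r$ products. For $q=1$ and $K=P_n$ it is truncated infHutch++ as defined in \cite[Section~3.3.2]{BGKO}. For $q=1$ and the normalized squared-exponential covariance on a bounded domain, which has norm at most one by Young's inequality, it is ContHutch++ \cite[Algorithm~3.1]{ZHT}.

\begin{algorithm}[ht]
\caption{Hutch++ with probe covariance $K$}
\label{alg:hutchpp}
\begin{algorithmic}
\State \textbf{Input:} Operator $A$, covariance $K$, sketch size $r\ge1$, number of power steps $q\ge1$
\State \textbf{Output:} Estimate $T$ of $\tr(A)$
\State Draw $x_1,\ldots,x_r,x_1',\ldots,x_r'\sim N(0,K)$ independently.
\State Form $Y=[A^qx_1|\cdots|A^qx_r]$ and an orthonormal basis $Q$ of its range.
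\State Let $\Pi=I-QQ^*$ and $\Delta=\Pi A\Pi$.
\State \textbf{Return} $T=\tr(Q^*AQ)+H(\Delta)$, where $H(D):=\frac1r\sum_{i=1}^r\langle Dx_i',x_i'\rangle$.
\end{algorithmic}
\end{algorithm}

For a fixed positive trace-class operator $D$,
\begin{equation}\label{eq:meanvar}
    \E[H(D)]=\tr(KD),\qquad
    \operatorname{Var}[H(D)]=\frac2r\|K^{1/2}DK^{1/2}\|_{\HS}^2\le\frac2r\|D\|_{\HS}^2.
\end{equation}
Proposition~\ref{prop:hw} with $\Sigma=D^{1/2}KD^{1/2}\preceq D$ gives
\begin{equation}\label{eq:hutchtail}
    \P\Big(|H(D)-\tr(KD)|>4\|D\|_{\HS}\sqrt{L/r}\Big)\le2e^{-L},\qquad 0<L\le r/4.
\end{equation}
Since $\tr(A)=\tr(Q^*AQ)+\tr(\Delta)$, the bias conditioned on the sketch is
\begin{equation}\label{eq:bias}
    b:=\tr(A)-\E[T\mid Q]=\tr(W\Delta)\in[0,\tr(A)].
\end{equation}
If $\Delta\preceq A$ were true, we would have $b\le\tau\tr(A)$. However, $\Delta\preceq A$ holds only when $\range(Q)$ is invariant under $A$.

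\section{The truncation bias}
\label{sec:bias}

We first show that the sketch in Algorithm~\ref{alg:hutchpp} is an idealized sketch of a nearby operator. We then bound the residual of an idealized sketch in two ways. The first bound is sharp for fixed $r$ and small $\tau$, and the second is sharp for fixed $\tau$ and large $r$.

\subsection{Reduction to an idealized sketch}
\label{sec:reduction}

We call $Y$ an \emph{idealized sketch of $A$} if its $r$ columns are independent samples from $N(0,A^{2q})$. As before, $\Pi$ is the orthogonal projector onto $\range(Y)^\perp$, and the residual is $\Delta=\Pi A\Pi$. For $q=1$ this is the range finder of~\cite{KPU}, which is the one used in idealized infHutch++.

\begin{lemma}\label{lem:reduction}
The quasimatrix $Y$ in Algorithm~\ref{alg:hutchpp} is an idealized sketch of $\tilde A=(A^qKA^q)^{1/(2q)}$, and
\[
    0\preceq\tilde A\preceq A,\qquad \tr(A-\tilde A)\le\tau\tr(A).
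\]
Consequently, with $\tilde\Delta=\Pi\tilde A\Pi$,
\begin{equation}\label{eq:transfer}
    b\le\tr(W\tilde\Delta)+\tau\tr(A),\qquad
    \|\Delta\|_{\HS}\le\big(\|\tilde\Delta\|\tr(A)\big)^{1/2}+\tau\tr(A).
\end{equation}
\end{lemma}

\begin{proof}
The columns of $Y$ have covariance $A^qKA^q=\tilde A^{2q}$. This operator is at most $A^{2q}$, so the L\"owner--Heinz inequality gives $\tilde A\preceq A$.

Let $(v_i)$ be an orthonormal basis of eigenvectors of $K^{1/2}A^{2q}K^{1/2}$, with eigenvalues $\mu_i$. The nonzero $\mu_i$ are the nonzero eigenvalues of $A^qKA^q$. The vectors $w_i=K^{1/2}v_i$ have norm at most one, so H\"older's inequality yields
\[
    \langle Aw_i,w_i\rangle\le\langle A^{2q}w_i,w_i\rangle^{1/(2q)}=\mu_i^{1/(2q)}.
\]
Summing over $i$ gives $\tr(KA)\le\tr(\tilde A)$, which is the trace bound. It follows that $\Delta-\tilde\Delta$ is positive with trace at most $\tau\tr(A)$. Together with $\|\tilde\Delta\|_{\HS}^2\le\|\tilde\Delta\|\tr(\tilde\Delta)$, this proves~\eqref{eq:transfer}.
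\end{proof}

\paragraph{Matrix setting.}
In the proofs of all upper bounds for idealized sketches, we may assume that
\begin{equation}\label{eq:matrix}
    A=\diag(\lambda_1,\ldots,\lambda_N),\quad\lambda_1\ge\cdots\ge\lambda_N>0,\quad N\ge2r,\quad Y=A^q\Omega,
\end{equation}
where $\Omega$ is an $N\times r$ standard Gaussian matrix with rows $g_i^T$.

Indeed, if $\rank(A)\le r$, then $\Delta=0$ almost surely. Otherwise write $Y=\sum_i\lambda_i^qu_ig_i^T$ with orthonormal eigenvectors $u_i$, and note that $Y^*Y$ is almost surely invertible. If $A$ has infinite rank, keep its first $N$ eigenvalues and let $N\to\infty$. If it has finite rank, add enough eigenvalues equal to $\eta$ and let $\eta\downarrow0$. Using the same $g_i$ throughout, the projectors converge in norm and the residuals converge in trace norm, almost surely. Each bound below therefore passes to the limit by Fatou's lemma. Finally, $\Delta$ is supported on $\range(A)$, so a weight $W$ may be replaced by its compression to that space.

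\subsection{The amplification factor}

Let $\chi_r$ denote the norm of a standard Gaussian vector in $\R^r$. The constant~\eqref{eq:beta} satisfies $\beta_r=\sqrt{\pi/8}\,\E[\chi_r]\le\sqrt r$. We will use the function
\[
    \varphi(x)=\frac{x^2}{(1+x^2)^2},\qquad\text{for which}\quad\int_0^\infty\varphi(x)\,dx=\frac\pi4,
\]
and the following bound on negative moments.

\begin{lemma}\label{lem:negative}
Let $M$ be a positive $d\times d$ matrix, let $J\le k$ be positive integers with $\tr_k(M)>0$, and let $Z$ be a $J\times d$ standard Gaussian matrix. For $p>0$,
\[
    \E\big[\det(ZMZ^T)^{-p}\big]\le\Big(\frac{k}{\tr_k(M)}\Big)^{Jp}\,\prod_{i=0}^{J-1}\E\big[\chi_{k-i}^{-2p}\big].
\]
\end{lemma}

\begin{proof}
By rotational invariance and scaling, assume that $M=\diag(\nu_1,\ldots,\nu_d)$ with nonincreasing entries and $\tr_k(M)=k$. Then $\sum_i\min\{1,\nu_i\}\ge k$. This follows from the terms $i\le k$ if $\nu_k\ge1$, and from the terms $i>k$ otherwise. Hence $M$ dominates a diagonal matrix with entries in $[0,1]$ and trace $k$. Such a matrix is a convex combination of coordinate projectors $P$ of rank $k$. The function $\det(\cdot)^{-p}$ is decreasing and convex on positive definite matrices, so the left-hand side is at most $\E[\det(ZPZ^T)^{-p}]$. By the Bartlett decomposition, $\det(ZPZ^T)$ is a product of independent variables $\chi_k^2,\ldots,\chi_{k-J+1}^2$.
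\end{proof}

\begin{prop}\label{prop:loewner}
The residual of an idealized sketch of $A$ satisfies
\begin{equation}\label{eq:loewner}
    \E[\Delta]\preceq\big(1+\beta_r^{1/q}\big)A.
\end{equation}
If $q=1$, $r\ge8$ and $\rank(A)>r+3$, then also
\begin{equation}\label{eq:nocliff}
    \E[\Delta]\preceq\big(1+C\rho_r(A^2)\big)A,\qquad
    \text{where}\quad\rho_r(X):=\Big(\frac{\tr_{\lfloor r/4\rfloor}(X)}{\tr_{r+3}(X)}\Big)^{1/2}.
\end{equation}
\end{prop}

\begin{proof}
We work in the setting~\eqref{eq:matrix} and write $u_j$ for the $j$th coordinate vector. Changing the signs of rows of $\Omega$ preserves its law and conjugates $\Delta$ by the same sign matrix. Hence $\E[\Delta]$ is diagonal, and it suffices to bound $\E[\Delta_{jj}]$ for a fixed $j$.

Multiply $\Omega$ from the right by an orthogonal matrix, depending only on $g_j$, that turns row $j$ into $(\|g_j\|,0,\ldots,0)$. This does not change $\Pi$, and the other rows remain standard Gaussian and independent of $g_j$. We may thus write
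\[
    Y=[\,y+tu_j\mid Y'\,],\qquad t=\lambda_j^q\|g_j\|,
\]
where $t,y,Y'$ are independent, and $y$ and the columns of $Y'$ are orthogonal to $u_j$. Let $\Pi'$ be the orthogonal projector onto the orthogonal complement of $\range(Y')+\R u_j$. Put $z=\Pi'y$, which is almost surely nonzero, and $\hat z=z/\|z\|$. The range of $Y$ is the orthogonal sum of $\range(Y')$ and $\R(z+tu_j)$. Therefore
\begin{equation}\label{eq:entry}
    \Pi u_j=\frac{\|z\|^2u_j-tz}{\|z\|^2+t^2},\qquad
    \Delta_{jj}\le\lambda_j+\langle A\hat z,\hat z\rangle\,\varphi(\|z\|/t).
\end{equation}

Condition on $t$ and $Y'$. Then $z$ has the law of $M\omega$, where $M=\Pi'A^q$ and $\omega\sim N(0,I_N)$. The function $h(\omega)=\|M\omega\|$ has gradient $A^q\hat z$. Following~\cite{Kane}, take an independent copy $\omega'$ and set
\[
    f(\theta)=h(\omega\cos\theta+\omega'\sin\theta).
\]
The function $f$ is Lipschitz, and $f^2$ has the form $a_0+a_1\cos(2\theta-\theta_0)$. The circle thus splits into four arcs on which $f$ is monotone, and
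\[
    \int_0^{2\pi}|f'(\theta)|\,\varphi(f(\theta)/t)\,d\theta\le4t\int_0^\infty\varphi(x)\,dx=\pi t.
\]
For each $\theta$, the vector $\omega\cos\theta+\omega'\sin\theta$ and its derivative in $\theta$ are independent standard Gaussian vectors. The left-hand side therefore has expectation $2\pi\sqrt{2/\pi}\;\E[\|\nabla h\|\varphi(h/t)]$. Removing the conditioning, we obtain
\[
    \E\big[\|A^q\hat z\|\,\varphi(\|z\|/t)\big]\le\sqrt{\pi/8}\;\E[t]=\beta_r\lambda_j^q.
\]
Now $\langle A\hat z,\hat z\rangle\le\|A^q\hat z\|^{1/q}$ and $\varphi\le\varphi^{1/q}$. Jensen's inequality and~\eqref{eq:entry} give $\E[\Delta_{jj}]\le(1+\beta_r^{1/q})\lambda_j$, which proves~\eqref{eq:loewner}.

For~\eqref{eq:nocliff}, let $q=1$. Since $\varphi(x)\le1/x$, the last term in~\eqref{eq:entry} is at most $t\|M\|/\|z\|$. The matrix $A^2-M^TM$ is positive and has rank $r$, so $\tr_3(M^TM)\ge\tr_{r+3}(A^2)$. Lemma~\ref{lem:negative} with $J=p=1$ and $k=3$ gives
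\[
    \E\big[\|z\|^{-2}\mid Y'\big]\le3/\tr_{r+3}(A^2).
\]
Moreover, $\|M\|$ is the error of a range finder with $r-1$ samples for the restriction of $A$ to $u_j^\perp$. We apply Proposition~\ref{prop:hmt} with $k=\lfloor r/2\rfloor$ and use $\lambda_{k+1}^2\le(4/r)\tr_{\lfloor r/4\rfloor}(A^2)$ to get
\[
    \E\|M\|\le Cr^{-1/2}\tr_{\lfloor r/4\rfloor}(A^2)^{1/2}.
\]
Since $t$ is independent of $(y,Y')$ and $\E[t]\le\lambda_j\sqrt r$, the bound~\eqref{eq:nocliff} follows.
\end{proof}

\begin{thm}\label{thm:amplification}
The output of Algorithm~\ref{alg:hutchpp} satisfies
\[
    0\le\tr(A)-\E[T]\le\big(2+\beta_r^{1/q}\big)\,\tau\tr(A).
\]
If $q=1$, $r\ge8$ and $\rank(AKA)>r+3$, then $\beta_r$ may be replaced by $C\rho_r(AKA)$.
\end{thm}

\begin{proof}
Take expectations in~\eqref{eq:transfer}, apply Proposition~\ref{prop:loewner} to $\tilde A$, and use $\tr(W\tilde A)\le\tau\tr(A)$.
\end{proof}

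Theorem~\ref{thm:amplification} provides a rate for the convergence of expectations in \cite[Proposition~9]{BGKO}. Its second part shows that strong amplification requires a rapid drop in the spectrum of $AKA$ between the indices $r/4$ and $r+3$. For instance, suppose that $\lambda_i\asymp i^{-p}$ for some $p>1$. Then $\rho_r(AP_nA)\to\rho_r(A^2)$ as $n\to\infty$, and this limit is bounded uniformly in $r$.

\subsection{A bound that is uniform in the sketch size}

From now on, we write
\[
    \alpha=\frac{2q}{2q+1}.
\]
We need two auxiliary results. The first is a version of the standard spectral-norm estimate for the range finder~\cite{HMT}. We include the proof to obtain constants that do not depend on $q$.

\begin{lemma}\label{lem:spectral}
The residual of an idealized sketch of $A$ satisfies $\|\Delta\|\le32\tr(A)/r$ with probability at least $1-2e^{-r/32}$.
\end{lemma}

\begin{proof}
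Assume~\eqref{eq:matrix} and $\tr(A)=1$. The claim is trivial for $r\le32$. Otherwise let $k=\lfloor r/4\rfloor$ and $a=4/r$, and split $A=\diag(A_1,A_2)$ and the rows of $\Omega$ after index $k$. Then $\|A_2\|\le a$ and $\|A_2^q\|_{\HS}^2\le a^{2q-1}=a^{2q}r/4$. By Proposition~\ref{prop:gauss} with $t=\sqrt r/4$, the inequalities
\[
    \sigma_{\min}(\Omega_1^T)\ge\tfrac14\sqrt r,\qquad\|A_2^q\Omega_2\|\le\tfrac74a^q\sqrt r
\]
hold with the stated probability. A unit vector $v=(v_1,v_2)$ in $\range(\Pi)$ satisfies $\Omega_1^TA_1^qv_1=-\Omega_2^TA_2^qv_2$. Hence $\|A_1^qv_1\|\le7a^q$ and $\|A^qv\|\le8a^q$. It follows that $\langle Av,v\rangle\le\|A^qv\|^{1/q}\le8a$.
\end{proof}

The second result converts moments of principal minors into a bound on a trimmed trace. Discarding $J$ eigenvalues gives failure probability $e^{-J^2}$, which leads to the factor $\sqrt{\log(6/\delta)}$ in Theorem~\ref{thm:main}.

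\begin{lemma}\label{lem:minors}
Let $X$ be a random positive $N\times N$ matrix, let $B$ be a fixed positive $N\times N$ matrix, and let $1\le J\le N$. Suppose that, in a fixed orthonormal eigenbasis of $B$, all principal $J\times J$ submatrices of $X$ satisfy $\E[(\det X_{SS})^J]\le\kappa^{J^2}$. Then
\[
    \tr_J(B^{1/2}XB^{1/2})\le e\kappa\tr(B)
\]
with probability at least $1-e^{-J^2}$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the eigenvalues of $B^{1/2}XB^{1/2}$, and let $\zeta=\tr_J(B^{1/2}XB^{1/2})$. Summing over one index at a time shows that
\[
    \zeta^J\le\sum_{i_1,\ldots,i_J\text{ distinct}}\xi_{i_1}\cdots\xi_{i_J}
    =J!\sum_{|S|=J}\det(B_{SS})\det(X_{SS}).
\]
By Minkowski's inequality, $\|\zeta^J\|_{L^J}\le\kappa^JJ!\sum_{|S|=J}\det(B_{SS})\le(\kappa\tr B)^J$. Thus $\E[\zeta^{J^2}]\le(\kappa\tr B)^{J^2}$, and Markov's inequality completes the proof.
\end{proof}

The next proposition is the central estimate. Its proof finds a random scale $s$ with two properties: eigenvectors with eigenvalues far above $s$ lie almost inside the range of the sketch, and those with eigenvalues far below $s$ are almost orthogonal to it. We never have to estimate $s$, because it cancels when the two properties are combined.

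\begin{prop}\label{prop:weighted}
Let $0\preceq W\preceq I$ be fixed, and let $J$ be an integer with $1\le J\le r/5$. With probability at least $1-2e^{-J^2}$, the residual of an idealized sketch of $A$ satisfies
\[
    \tr(W\Delta)\le3000\,\tr(WA)^{\alpha}\tr(A)^{1-\alpha}+7J\|\Delta\|.
\]
\end{prop}

\begin{proof}
Assume~\eqref{eq:matrix} and $\tr(A)=1$, and write $\tau=\tr(WA)$. If $\tau=0$, then $W=0$, so let $\tau>0$. Define
\[
    G=Y^TY,\qquad R=I-\Pi=YG^{-1}Y^T,\qquad\sigma=\tr_{4J}(G^{-1}),\qquad s=\sigma^{-1/(2q)}.
\]

\emph{Step 1: Large eigenvalues.} We claim that, with probability at least $1-e^{-J^2}$,
\begin{equation}\label{eq:step1}
    \tr_J(\Pi A^{2q+1}\Pi)\le4e\,s^{2q}.
\end{equation}
Let $X=\sigma A^q\Pi A^q$ and $|S|=J$. Denote by $Y_S$ and $\Omega_S$ the rows of $Y$ and $\Omega$ indexed by $S$. The matrix $G_S=G-Y_S^TY_S$ is independent of $\Omega_S$. It is almost surely invertible because $N-J\ge r$. The Woodbury identity gives $\Pi_{SS}=(I+Y_SG_S^{-1}Y_S^T)^{-1}$. Since $G^{-1}\preceq G_S^{-1}$, we conclude that
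\[
    \det X_{SS}\le\frac{\tr_{4J}(G_S^{-1})^J}{\det(\Omega_SG_S^{-1}\Omega_S^T)}.
\]
For $d>3J$ we have $\E[\chi_d^{-2J}]=\prod_{i=1}^J(d-2i)^{-1}\le J^{-J}$. Lemma~\ref{lem:negative} with $k=4J$ and $p=J$, applied conditionally on $G_S$, thus gives $\E[(\det X_{SS})^J]\le4^{J^2}$. Now~\eqref{eq:step1} follows from Lemma~\ref{lem:minors} with $B=A$ and from~\eqref{eq:trim}.

\emph{Step 2: Small eigenvalues.} We claim that for every fixed positive matrix $B$, with probability at least $1-e^{-J^2}$,
\begin{equation}\label{eq:step2}
    \tr_{6J}\big(B^{1/2}\Omega G^{-1}\Omega^TB^{1/2}\big)\le120e\,\sigma\tr(B).
\end{equation}
Let $\mu_1\le\cdots\le\mu_r$ be the eigenvalues of $G$, and put $\gamma=J/\sigma$. Since $\sigma=\sum_{i>4J}\mu_i^{-1}$, at most $5J$ of the $\mu_i$ are smaller than $\gamma$. Hence $G^{-1}$ is bounded by $2(G+\gamma I)^{-1}$ plus a positive matrix of rank at most $5J$. By~\eqref{eq:trim}, it suffices to verify the hypothesis of Lemma~\ref{lem:minors} for
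\[
    X=\sigma^{-1}\Omega(G+\gamma I)^{-1}\Omega^T,\qquad\kappa=60.
\]

Let $V$ be a fixed $N\times J$ matrix with orthonormal columns, and put $Z=V^T\Omega$. Let $P$ be the orthogonal projector onto $\range(A^qV)$, and put $G'=Y^T(I-P)Y$. Because
\[
    (I-P)Y=(I-P)A^q(I-VV^T)\Omega,
\]
the matrix $G'$ is independent of $Z$. Let $\mu_1'\le\cdots\le\mu_r'$ be its eigenvalues and $v_i'$ corresponding orthonormal eigenvectors. The variables $\xi_i=\|Zv_i'\|^2$ are then independent with law $\chi_J^2$. Moreover, $G-G'$ is positive and has rank at most $J$. This gives $\mu_{i+J}'\ge\mu_i$, and hence $\sum_{i>5J}1/\mu_i'\le\sigma$.

Set $c_i=1/\gamma$ for $i\le5J$ and $c_i=1/(\mu_i'+\gamma)$ for $5J<i\le r$. These weights are nonincreasing, and their sum is at most $6\sigma$. Although they depend on $Z$ through $\gamma$, summation by parts gives, for every realization,
\[
    \tr\big(Z(G+\gamma I)^{-1}Z^T\big)\le\sum_{i=1}^rc_i\xi_i\le6\sigma J\,\Xi,
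    \qquad\Xi:=\max_{J\le k\le r}\frac{\xi_1+\cdots+\xi_k}{kJ}.
\]
The arithmetic-geometric mean inequality yields $\det(V^TXV)\le(6\Xi)^J$. The averages in the definition of $\Xi$ form a backward martingale. With $p=J^2$, Doob's inequality and the bound $\E[(\chi_p^2)^{2p}]\le(5p)^{2p}$ give
\[
    \|\Xi\|_{L^p}\le\|\Xi\|_{L^{2p}}\le2\,\|\chi_p^2/p\|_{L^{2p}}\le10.
\]
Thus $\E[\det(V^TXV)^J]\le60^{J^2}$, and~\eqref{eq:step2} is proved.

\emph{Step 3: Splitting the weight.} For $\ell\in\mathbb Z$, let $F_\ell$ be the spectral projector of $A$ for the interval $(2^{\ell-1},2^\ell]$. Define the deterministic matrices
\[
    W_+=\sum_\ell2^\ell F_\ell WF_\ell,\qquad
    W_-=\sum_\ell2^{-(2q-1)\ell}F_\ell WF_\ell,\qquad B=A^qW_-A^q.
\]
Comparing diagonal entries with those of $WA$ shows that $\tr(W_+)\le2\tau$ and $\tr(B)\le\tau$. The numbers
\[
    w_\ell=2^\ell/s+(s/2^\ell)^{2q-1}\ge\max\{2^\ell/s,\,s/2^\ell\}
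\]
satisfy $\sum_\ell w_\ell^{-1}\le4$. Applying the Cauchy--Schwarz inequality to $W^{1/2}v=\sum_\ell W^{1/2}F_\ell v$, we obtain
\[
    W\preceq4\sum_\ell w_\ell F_\ell WF_\ell=4s^{-1}W_++4s^{2q-1}W_-.
\]
The matrix $RW_-R$ has the same nonzero eigenvalues as $G^{-1/2}\Omega^TB\Omega G^{-1/2}$, and hence as the matrix in~\eqref{eq:step2}. On the event~\eqref{eq:step2}, it follows that
\begin{equation}\label{eq:step3}
    \tr_{6J}(W^{1/2}RW^{1/2})=\tr_{6J}(RWR)\le\frac{8\tau}{s}+480e\,s^{2q-1}\sigma\tau\le\frac{1400\,\tau}{s}.
\end{equation}

\emph{Step 4: Balancing.} For $\theta>0$, let $A_\theta$ be obtained from $A$ by setting all eigenvalues above $\theta$ to zero. Then $A\preceq A_\theta+\theta^{-2q}A^{2q+1}$ and $\Pi A_\theta\Pi\preceq2A_\theta+2RA_\theta R$. Therefore
\[
    \Delta\preceq2A+2\theta R+\theta^{-2q}\,\Pi A^{2q+1}\Pi.
\]
Conjugation by the contraction $W^{1/2}$ does not increase trimmed traces. On the events \eqref{eq:step1} and~\eqref{eq:step3}, we thus have
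\[
    \tr_{7J}(W^{1/2}\Delta W^{1/2})\le2\tau+2800\,\frac\theta s\,\tau+4e\Big(\frac s\theta\Big)^{2q}.
\]
For $\theta=s\,\tau^{-1/(2q+1)}$, the right-hand side is at most $3000\,\tau^\alpha$. The last inequality in~\eqref{eq:trim} completes the proof.
\end{proof}

We can now state the error bounds at finite truncation dimension.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $A\ne0$ be positive and trace class, let $0\preceq K\preceq I$ be trace class, and let $r,q\ge1$ be integers. Put $\tau=\tr((I-K)A)/\tr(A)$ and $\alpha=2q/(2q+1)$. Then the output $T$ of Algorithm~\ref{alg:hutchpp} satisfies
\begin{align}
    0\le\tr(A)-\E[T]&\le C\min\big\{r^{1/(2q)}\tau,\ \tau^\alpha\big\}\tr(A),\label{eq:mainbias}\\
    \big(\E|T-\tr(A)|^2\big)^{1/2}&\le C\big(\tau^\alpha+r^{-1}\big)\tr(A).\label{eq:mainrmse}
\end{align}
If $0<\delta<1$ and $r\ge32\log(6/\delta)$, then, with probability at least $1-\delta$,
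\begin{equation}\label{eq:maintail}
    |T-\tr(A)|\le C\Big(\tau^\alpha+\frac{\sqrt{\log(6/\delta)}}{r}\Big)\tr(A).
\end{equation}
\end{thm}

\begin{proof}
Normalize $\tr(A)=1$. The operator $\tilde A$ from Lemma~\ref{lem:reduction} satisfies $\tr(\tilde A)\le1$ and $\tr(W\tilde A)\le\tau$. By Lemma~\ref{lem:spectral}, the event $\mathcal G=\{\|\tilde\Delta\|\le32/r\}$ fails with probability at most $2e^{-r/32}$. By~\eqref{eq:transfer},
\begin{equation}\label{eq:hs}
    \|\Delta\|_{\HS}\le\sqrt{32/r}+\tau\qquad\text{on }\mathcal G.
\end{equation}
Proposition~\ref{prop:weighted} and~\eqref{eq:transfer} give
\begin{equation}\label{eq:btail}
    \P\big(\mathcal G\cap\{b>3001\,\tau^\alpha+224J/r\}\big)\le2e^{-J^2}
\end{equation}
for integers $1\le J\le r/5$. For larger $J$ the event is empty, because $b\le1$.

Summing these tail bounds over $J$, and using $b\le1$ and $\|\Delta\|_{\HS}\le1$ outside $\mathcal G$, we obtain
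\[
    \E[b^2]\le C(\tau^\alpha+r^{-1})^2,\qquad\E\|\Delta\|_{\HS}^2\le C(r^{-1}+\tau^2).
\]
By~\eqref{eq:meanvar}, $\E|T-1|^2\le\E[b^2]+(2/r)\E\|\Delta\|_{\HS}^2$, which proves~\eqref{eq:mainrmse}.

If $r\tau^\alpha\ge1$, the minimum in~\eqref{eq:mainbias} is $\tau^\alpha$, and the claim follows from the bound on $\E[b^2]$. Otherwise the minimum is $r^{1/(2q)}\tau$, and the claim follows from Theorem~\ref{thm:amplification}.

Finally, let $L=\log(6/\delta)$, $r\ge32L$ and $J=\lceil\sqrt L\rceil\le2\sqrt L$. Consider the complement of $\mathcal G$, the event in~\eqref{eq:btail}, and the event in~\eqref{eq:hutchtail} with $D=\Delta$, conditioned on $Q$. Each has probability at most $\delta/3$. Outside these events, \eqref{eq:hs} gives
\[
    |T-1|\le b+4\|\Delta\|_{\HS}\sqrt{L/r}\le3001\,\tau^\alpha+448\frac{\sqrt L}{r}+23\frac{\sqrt L}{r}+\tau.\qedhere
\]
\end{proof}

For $q=1$, the bound~\eqref{eq:maintail} is a finite-$n$ counterpart of \cite[Theorem~8]{BGKO}. For $0<\eps<1$, truncated infHutch++ and ContHutch++ have relative error at most $\eps$ with probability at least $1-\delta$, provided that
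\begin{equation}\label{eq:budget}
    m\ge C\big(\sqrt{\log(2/\delta)}\,\eps^{-1}+\log(2/\delta)\big)
    \qquad\text{and}\qquad\tau\le c\,\eps^{3/2}.
\end{equation}

\subsection{Removing the amplification}
\label{sec:nystrom}

Algorithm~\ref{alg:hutchpp} already computes $AQ$. We can therefore replace its last two lines by
\begin{equation}\label{eq:nys}
    A_{\nys}=AQ(Q^*AQ)^\dagger(AQ)^*,\qquad T_{\nys}=\tr(A_{\nys})+H(A-A_{\nys}),
\end{equation}
without changing the number of products. The sketch remains unprojected.

\begin{thm}\label{thm:nystrom}
In the setting of Theorem~\ref{thm:main}, the estimator~\eqref{eq:nys} satisfies, for every realization of $Q$,
\[
    0\le\tr(A)-\E[T_{\nys}\mid Q]\le\min\{\tau\tr(A),\,b\},\qquad
    \operatorname{Var}[T_{\nys}\mid Q]\le\operatorname{Var}[T\mid Q].
\]
In particular, its mean square error is at most that of $T$. If $r\ge32\log(6/\delta)$, then, with probability at least $1-\delta$,
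\[
    |T_{\nys}-\tr(A)|\le\Big(2\tau+\frac{23\sqrt{\log(6/\delta)}}{r}\Big)\tr(A).
\]
\end{thm}

\begin{proof}
Let $P$ be the orthogonal projector onto $\range(A^{1/2}Q)$. Then $D:=A-A_{\nys}=A^{1/2}(I-P)A^{1/2}$ is a shorted operator in the sense of~\cite{AT}. It satisfies $0\preceq D\preceq A$ and $DQ=0$, and hence also $D=\Pi D\Pi\preceq\Delta$. The conditional bias $\tr(WD)$ is therefore at most $\tr(WA)$ and at most $\tr(W\Delta)$. The variance bound follows from~\eqref{eq:meanvar}, because the Hilbert--Schmidt norm is monotone on positive operators. For the last claim, combine the bias bound with \eqref{eq:hutchtail}, \eqref{eq:hs} and $\|D\|_{\HS}\le\|\Delta\|_{\HS}$.
\end{proof}

\section{Extremal examples}
\label{sec:examples}

In this section, $K=P_n$. The main examples have a plateau of about $r$ eigenvalues whose eigenvectors lie in $V_n$. It is followed by smaller eigenvalues whose eigenvectors lie only partly in $V_n$. Approximate spectral projectors, such as the rational filters in \cite[Section~4.3]{BGKO}, have spectra of a similar shape. Our examples are analytic constructions, however, and we make no claim about the size of the effect in the experiments reported there.

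\subsection{One small eigenvalue}
\label{sec:one}

Let $q=1$, $n=r+1$, $0\le\vartheta<\pi/2$ and $\lambda>0$. Consider
\[
    A=P_r+\lambda uu^*,\qquad u=\cos\vartheta\,e_{r+1}+\sin\vartheta\,e_{r+2}.
\]
In the basis $e_1,\ldots,e_r,u$, the sketch is $\diag(I_r,\lambda\cos\vartheta)\,\Omega$, where $\Omega$ is an $(r+1)\times r$ standard Gaussian matrix. The kernel of $\Omega^T$ has the law of the line spanned by a standard Gaussian vector $(g,g_0)\in\R^r\times\R$. The normal to the sketch within $\range(A)$ is then proportional to $(g,\,g_0/(\lambda\cos\vartheta))$. With $x=|g_0|/(\lambda\|g\|\cos\vartheta)$, this gives
\[
    \langle\Delta u,u\rangle=\varphi(x)+\lambda\frac{x^4}{(1+x^2)^2}.
\]
Integrating over $g_0$ and using dominated convergence, we find
\[
    \lim_{\lambda\to0}\frac{\E\langle\Delta u,u\rangle}{\lambda}
    =\sqrt{2/\pi}\,\cos\vartheta\;\E\|g\|\int_0^\infty\varphi(x)\,dx+1=1+\beta_r\cos\vartheta.
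\]
For $\vartheta=0$ the sketch is idealized, so the constant in~\eqref{eq:loewner} is best possible for $q=1$ and every $r$. For $\vartheta>0$ we have $b=\sin^2\vartheta\,\langle\Delta u,u\rangle$ and $\tau\tr(A)=\lambda\sin^2\vartheta$. Letting $\vartheta\to0$ and using Theorem~\ref{thm:amplification}, we conclude that truncated infHutch++ satisfies
\[
    1+\beta_r\ \le\ \sup_{A,\,n:\ \tau>0}\ \frac{\tr(A)-\E[T]}{\tau\tr(A)}\ \le\ 2+\beta_r.
\]
Since $\beta_1=1/2$, amplification occurs already with a single sketching vector.

\subsection{A cluster of small eigenvalues}

In the previous example, the additional bias comes from rare sketches. With a cluster of small eigenvalues of the right size, it occurs with high probability.

\begin{lemma}\label{lem:cliff}
Let $J\ge1$, $r\ge120J$, $h=r-15J$ and $0<\vartheta\le\pi/4$, and put
\begin{equation}\label{eq:lambda}
    \lambda=\Big(\frac{16J}{h\cos^2\vartheta}\Big)^{1/(2q)}\le\Big(\frac{40J}{r}\Big)^{1/(2q)}<1.
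\end{equation}
Suppose that $A=A_1+\lambda P_U+A_3$, where the three terms are positive, have mutually orthogonal ranges, and satisfy the following conditions.
\begin{enumerate}
\item $A_1$ has rank $h$ and its range lies in $V_n$. Its nonzero eigenvalues are at least $1$, and at least half of them equal $1$.
\item $P_U$ is the orthogonal projector onto the span $U$ of $16J$ vectors $\cos\vartheta\,f_i+\sin\vartheta\,f_i'$, where the $f_i\in V_n$ and the $f_i'\in V_n^\perp$ are orthonormal.
\item $P_nA_3=0$.
\end{enumerate}
Then $b\ge J\sin^2\vartheta/100$ with probability at least $1-4e^{-J/2}$.
\end{lemma}

\begin{proof}
We have $A^qP_nA^q=A_1^{2q}+(16J/h)P_U$. The sketch therefore lies in $\range(A_1)\oplus U$, which has dimension $r+J$. In an eigenbasis of this space it has the law of $\diag(\Lambda^q,\sqrt{16J/h}\,I)\,\Omega$, where $\Lambda$ contains the nonzero eigenvalues of $A_1$ and $\Omega$ is standard Gaussian. The kernel of $\Omega^T$ is a uniformly distributed subspace of dimension $J$. Hence the orthogonal complement $\mathcal F$ of the sketch within $\range(A_1)\oplus U$ has the law of the range of
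\[
    \begin{bmatrix}h^{-1/2}\Lambda^{-q}Z_1\\(16J)^{-1/2}Z_2\end{bmatrix},
\]
where $Z_1$ and $Z_2$ are independent standard Gaussian matrices of sizes $h\times J$ and $16J\times J$.

Apply Proposition~\ref{prop:gauss} with $t=\sqrt J$, and note that $h\ge105J$. With probability at least $1-4e^{-J/2}$, all singular values of both blocks lie in $[1/2,3/2]$. For the lower bound on the first block, we keep only the rows on which $\Lambda$ equals one. On this event, both components of every unit vector $v=(v_1,v_2)\in\mathcal F$ have squared norm at least $1/10$. Hence
\[
    \langle A_1v,v\rangle\ge\frac1{10},\qquad
    \langle Wv,v\rangle=\sin^2\vartheta\,\|v_2\|^2\ge\frac{\sin^2\vartheta}{10}.
\]
Let $P_{\mathcal F}$ be the orthogonal projector onto $\mathcal F$. The first inequality gives $\Delta\succeq\Pi A_1\Pi=P_{\mathcal F}A_1P_{\mathcal F}\succeq P_{\mathcal F}/10$. The second then gives $b\ge\tr(WP_{\mathcal F})/10\ge J\sin^2\vartheta/100$.
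\end{proof}

\begin{thm}\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. For all integers $r,q\ge1$ and all $0<t\le1$, there exist $n$ and a positive operator $A\ne0$ of finite rank such that Algorithm~\ref{alg:hutchpp} with $K=P_n$ has $\tau\le t$ and
\[
    \tr(A)-\E[T]\ge c\min\big\{r^{1/(2q)}t,\ t^\alpha\big\}\tr(A).
\]
If $rt^\alpha\ge C_0$, then moreover $T\le(1-ct^\alpha)\tr(A)$ with probability at least $0.9$.
\end{thm}

\begin{proof}
Put $J_0=400$ and $C_0=120J_0$. If $r<C_0$, take $n=1$ and $A=(1-t)e_1e_1^*+te_2e_2^*$. Then $\tau=b=t$, and the claim holds with $c=C_0^{-1/2}$.

If $r\ge C_0$, we use Lemma~\ref{lem:cliff} with $A_1=P_h$, $A_3=0$, $n=h+16J$, $f_i=e_{h+i}$ and $f_i'=e_{n+i}$. Then $h\le\tr(A)\le2r$, and~\eqref{eq:lambda} gives
\begin{equation}\label{eq:tauexample}
    \tau\le\frac{16J\lambda\sin^2\vartheta}{h}\le\Big(\frac{40J}{r}\Big)^{1/\alpha}\sin^2\vartheta.
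\end{equation}

Suppose first that $rt^\alpha<C_0$. Choose $J=J_0$ and $\sin^2\vartheta=\frac12t(r/C_0)^{1/\alpha}\le\frac12$. Then $\tau\le t$ by~\eqref{eq:tauexample}. Since $1/\alpha=1+1/(2q)\le3/2$, Lemma~\ref{lem:cliff} gives
\[
    \frac{\E[b]}{\tr(A)}\ge\frac{J_0\sin^2\vartheta}{400\,r}\ge c\,r^{1/(2q)}t.
\]

Now suppose that $rt^\alpha\ge C_0$. Choose $J=\lfloor rt^\alpha/120\rfloor\ge J_0$ and $\vartheta=\pi/4$. Again $\tau\le t$ by~\eqref{eq:tauexample}. Lemma~\ref{lem:cliff} gives $b\ge J/200$ with probability at least $1-4e^{-200}$. In particular, $\E[b]\ge J/400$. Almost surely, $\Delta$ has rank $J$ and norm at most one, so $\operatorname{Var}[T\mid Q]\le2J/r\le1/60$. By Chebyshev's inequality, $T$ exceeds its conditional mean by more than $J/400\ge1$ with probability at most $1/60$. Hence $\tr(A)-T\ge J/400$ with probability at least $0.9$. Both claims follow from $J\ge rt^\alpha/240\ge t^\alpha\tr(A)/480$.
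\end{proof}

Theorem~\ref{thm:lower} shows that~\eqref{eq:mainbias} is sharp for all values of the parameters, and that the exponent $3/2$ in~\eqref{eq:budget} cannot be lowered. The term $1/r$ in~\eqref{eq:mainrmse} is attained by $A=P_{2r}$ and $n=2r$, for which $\tau=0$, $\tr(A)=2r$ and $\operatorname{Var}[T]=2$. Altogether,
\[
    \sup_{A,\,n:\ \tau\le t}\ \frac{(\E|T-\tr(A)|^2)^{1/2}}{\tr(A)}\ \asymp\ t^{2q/(2q+1)}+\frac1r,
\]
with constants independent of $t$, $r$ and $q$. In particular, a relative bias $\bigO(t)$ for all sketch sizes requires a number of power steps of order $\log(1/t)$, and this number suffices.

\subsection{A fixed operator}

The operator in Theorem~\ref{thm:lower} depends on $r$ and $t$. In infinite dimensions, a single operator can contain such examples at infinitely many scales.

\begin{prop}\label{prop:fixed}
Fix $q\ge1$, and let $\psi:[0,1]\to[0,\infty)$ be nondecreasing with $\psi(t)=o(t^\alpha)$ as $t\to0$. There exist a positive trace-class operator $A$ and sequences $n_k,r_k\to\infty$ such that
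\[
    \frac{\tr(A)-\E[T_k]}{\psi(\tau_k)+1/r_k}\longrightarrow\infty,
\]
where $T_k$ and $\tau_k$ correspond to Algorithm~\ref{alg:hutchpp} with $K=P_{n_k}$ and sketch size $r_k$.
\end{prop}

\begin{proof}
We build $A$ as a direct sum of blocks on consecutive basis vectors, using $\vartheta=\pi/4$ and weights $w_k$ with $w_1=2$. Suppose that $w_k$ and the first $k-1$ blocks have been chosen, and let $d$ be the total rank of these blocks. Choose an integer $p_k\ge120$ so large that
\[
    t_k:=2w_k(40/p_k)^{1/\alpha}\le1\qquad\text{and}\qquad\psi(t_k)\le\frac{w_k}{kp_k}.
\]
This is possible because $t_k^\alpha$ is proportional to $1/p_k$. Next choose an integer $J_k\ge\max\{5,k/w_k\}$, and put
\[
    r_k=p_kJ_k,\qquad h_k=r_k-15J_k,\qquad a_k=w_k/r_k.
\]
We take $J_k$ so large that $h_k\ge2d$ and that $a_k$ is at most every nonzero eigenvalue of the earlier blocks.

The $k$th block has eigenvalue $a_k$ on the next $h_k-d$ unused basis vectors. The following $16J_k$ basis vectors serve as the $f_i$, and $n_k$ is the index of the last of them. The $16J_k$ basis vectors after that serve as the $f_i'$. On the resulting space $U$, the block has eigenvalue $a_k\lambda_k$, with $\lambda_k$ given by~\eqref{eq:lambda}. Finally, set $w_{k+1}=t_k/8\le w_k/2$.

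The $k$th block has trace at most $2w_k$, so $A$ is trace class. The first block has trace at least one. The $k$th block contributes $8J_ka_k\lambda_k\le t_k/2$ to $\tr((I-P_{n_k})A)$, and all later blocks together contribute at most $4w_{k+1}=t_k/2$. Thus $\tau_k\le t_k$, and
\[
    \psi(\tau_k)+\frac1{r_k}\le\frac{2w_k}{kp_k}.
\]
Lemma~\ref{lem:cliff} applies to $A/a_k$, with the earlier blocks included in $A_1$ and the later blocks forming $A_3$. Since $1-4e^{-J_k/2}\ge1/2$, it gives
\[
    \tr(A)-\E[T_k]\ge\frac{a_kJ_k}{400}=\frac{w_k}{400\,p_k}.
\]
The quotient in the statement is therefore at least $k/800$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With truncated probes, the deflation step of Hutch++ affects the bias as well as the variance. For truncated infHutch++, it can enlarge the relative bias from $\tau$ to order $\min\{\sqrt m\,\tau,\tau^{2/3}\}$, and not further. The algorithm retains the sample complexity of its idealized version, but a guarantee for all positive trace-class operators requires the sampling space to capture all but a fraction of order $\eps^{3/2}$ of the trace. Nystr\"om deflation lowers this requirement to order $\eps$. It uses the same number of products and keeps any reduction in bias gained from the unprojected sketch.

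Our bounds are stated in terms of $\tau$ and do not address how to choose $n$ when $\tau$ is unknown. We have also not determined whether the exponent $2/3$ is attained for the particular covariance used in ContHutch++.

\begin{thebibliography}{99}

\bibitem{AT}
W.~N. Anderson, Jr. and G.~E. Trapp.
Shorted operators. II.
\emph{SIAM J. Appl. Math.}, 28:60--71, 1975.

\bibitem{BT}
N.~Boull\'e and A.~Townsend.
Learning elliptic partial differential equations with randomized linear algebra.
\emph{Found. Comput. Math.}, 23:709--739, 2023.

\bibitem{BGKO}
Z.~Bujanovi\'c, L.~Grubi\v{s}i\'c, D.~Kressner, and H.~Oli\'c.
Stochastic trace estimation for positive trace-class operators.
arXiv:2608.28135, 2026.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

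\bibitem{DLLM}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney.
Precise expressions for random projections: Low-rank approximation and randomized Newton.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{ETW}
E.~N. Epperly, J.~A. Tropp, and R.~J. Webber.
XTrace: Making the most of every sample in stochastic trace estimation.
\emph{SIAM J. Matrix Anal. Appl.}, 45:1--23, 2024.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem{HMRT}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani.
Surprises in high-dimensional ridgeless least squares interpolation.
\emph{Ann. Statist.}, 50:949--986, 2022.

\bibitem{Kane}
D.~M. Kane.
The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions.
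\emph{Comput. Complexity}, 20:389--412, 2011.

\bibitem{KPU}
D.~Kressner, D.~Persson, and A.~Uschmajew.
On the randomized SVD in infinite dimensions.
arXiv:2506.06882, 2025.

\bibitem{LW}
M.~Lynch-Davies and M.~Webb.
Sketching outside the Hilbert space for the infinite-dimensional randomised SVD.
arXiv:2610.31333, 2026.

\bibitem{MeyerNote}
R.~A. Meyer.
Updates for Hutch++.
Online note on the author's web page.

\bibitem{MMMW}
R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff.
Hutch++: Optimal stochastic trace estimation.
In \emph{Symposium on Simplicity in Algorithms (SOSA)}, pages 142--155. SIAM, 2021.

\bibitem{PBK}
D.~Persson, N.~Boull\'e, and D.~Kressner.
Randomized Nystr\"om approximation of non-negative self-adjoint operators.
\emph{SIAM J. Math. Data Sci.}, 7, 2025. arXiv:2404.00960.

\bibitem{PCK}
D.~Persson, A.~Cortinovis, and D.~Kressner.
Improved variants of the Hutch++ algorithm for trace estimation.
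\emph{SIAM J. Matrix Anal. Appl.}, 43:1162--1185, 2022.

\bibitem{ZHT}
J.~Zvonek, A.~Horning, and A.~Townsend.
ContHutch++: Stochastic trace estimation for implicit integral operators.
arXiv:2311.07035, 2023.

\end{thebibliography}

\end{document}
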